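# A Short Proof of the Error Bound for Factored Uniformization

Claude

*Autonomous unpublished manuscript*

## Abstract

Factored uniformization tracks a continuous time Bayesian network while storing only products of marginals. Celikkaya, Shelton and Lam proved a bound on the KL-divergence of its error. Their proof imports two results: the Boyen–Koller contraction theorem and the tensorization inequality for relative entropy. We give a short proof that assumes neither. An observation about intervals on the real line reduces the contraction in one step to a single calculation with two inequalities. The proof is self-contained, keeps the original contraction rate, and removes one term from the bound.

## 1 Filtering in Continuous Time

We study the problem of following the distribution of a finite-state Markov process whose state consists of many variables. The joint distribution is too large to store, so a filter must approximate it repeatedly. The question is whether these errors accumulate.

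In discrete time, Boyen and Koller (1998) showed that they do not, because a mixing transition shrinks the KL-divergence by a constant factor. That contraction had been proved earlier by Cohen et al. (1993). For continuous time Bayesian networks (Nodelman et al., 2002), Celikkaya et al. (2011) introduced factored uniformization and bounded its error in their Theorem 4. This is the theorem we reprove. Related contraction bounds for variables that do not interact appear in Raginsky (2016, Section 3.6) and in Marcovici and Taati (2026, Section 3).

The definitions through Section 3 are those of Celikkaya et al. The whole proof is in Section 4, and Section 5 compares it with earlier arguments.

### 1.1 Parameterization

A state is an assignment $x=(x_1,\dots,x_n)$ to variables $X_1,\dots,X_n$, each with finitely many values. We write $x_{-i}$ for $x$ with its $i$th coordinate deleted. Distributions are row vectors, and $\hat v$ is *factored* if $\hat v(x)=\prod_i\hat v_i(x_i)$. A process with rate matrix $Q$ and initial distribution $p$ has distribution $p'=pe^{Qt}$ at time $t$.

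Error is measured by $D(v\|\hat v)=\sum_x v(x)\ln\frac{v(x)}{\hat v(x)}$. As usual, $0\ln(0/b)=0$, $a\ln(a/0)=\infty$ for $a>0$, and $0\cdot\infty=0$.

**Example.** *We follow a system with variables $A\in\{1,2,3\}$ and $B\in\{0,1\}$. The variable $A$ jumps to each of its other two values at rate 1. While $A=1$, the variable $B$ rises at rate 2 and falls at rate 1. Otherwise these two rates are exchanged.*

## 2 Approximating the Matrix Exponential

### 2.1 Uniformization

Suppose $Q=\alpha(M-I)$, where $\alpha>0$ and $M$ is stochastic. Expanding the exponential gives

$$p'=\sum_{k=0}^\infty\beta_k\,pM^k,\qquad \beta_k=e^{-\alpha t}\frac{(\alpha t)^k}{k!}. \tag{1}$$

### 2.2 Factored Version

Let $\hat vM_\perp$ be the product of the marginals of $\hat vM$, and let $M_\perp^k$ denote $k$ applications of this operation. Factored uniformization starts from a factored distribution $\hat p$, stops the series at index $l$, and renormalizes:

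$$\hat p'=\frac1{1-R_l}\sum_{k=0}^l\beta_k\,\hat pM_\perp^k,\qquad R_l=\sum_{k>l}\beta_k. \tag{2}$$

The cost of one projection is described by a number $\epsilon\ge0$ such that

$$D(vM\|\hat vM_\perp)\le D(vM\|\hat vM)+\epsilon. \tag{3}$$

We need Equation 3 only for the pairs $(v,\hat v)=(pM^k,\hat pM_\perp^k)$ with $k<l$. (A constant valid for all pairs is automatically nonnegative, as $v=\hat v$ shows.)

## 3 Structure of the Rate Matrix

In a continuous time Bayesian network, variables change one at a time. Each $X_i$ has a set of parents among the other variables, and it moves with rate matrix $Q_{X_i|u_i}$ while its parents have the values $u_i$. The parent graph is arbitrary.

Let $\alpha_i>0$ be the largest rate at which $X_i$ leaves any of its values, over all $u_i$. Put $\alpha=\sum_i\alpha_i$ and $M_{X_i|u_i}=I+Q_{X_i|u_i}/\alpha_i$. Let $M_i$ be the stochastic matrix on joint states that moves $x_i$ according to $M_{X_i|u_i}$ and keeps $x_{-i}$ fixed. Then $Q=\alpha(M-I)$ with

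$$M=\sum_i\frac{\alpha_i}{\alpha}M_i. \tag{4}$$

**Example.** *Here $\alpha_A=\alpha_B=2$, $\alpha=4$, and*

$$M_A=\begin{bmatrix}0&.5&.5\\.5&0&.5\\.5&.5&0\end{bmatrix},\quad M_{B|A=1}=\begin{bmatrix}0&1\\.5&.5\end{bmatrix},\quad M_{B|A\ne1}=\begin{bmatrix}.5&.5\\1&0\end{bmatrix}.$$

## 4 Error Bounds

We first show that one multiplication by $M$ contracts the divergence from a factored distribution. We then average over the number of multiplications.

### 4.1 Bound for One Multiplication

For $a,b\ge0$ define

$$\phi(a,b)=a\ln\frac ab-a+b=\sup_{r>0}\big[a\ln r+b(1-r)\big]. \tag{5}$$

The supremum is attained at $r=a/b$ when $a,b>0$, and is otherwise approached as $r\to0$ or $r\to\infty$. Taking $r=1$ shows that $\phi\ge0$. As a supremum of linear functions, $\phi$ is jointly convex, for countable mixtures as well as finite ones. The same therefore holds for $D(v\|\hat v)=\sum_x\phi(v(x),\hat v(x))$.

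**Definition 1** (Boyen and Koller, 1998). *The* mixing rate *of a stochastic matrix $K$, not necessarily square, is $\min_{x,x'}\sum_y\min\{K(x,y),K(x',y)\}$.*

A positive mixing rate means that every two rows share some mass. There may be no mass shared by all rows. The next lemma says that, against convex functions, we can proceed as though there were.

**Lemma 2.** *Let $K$ have mixing rate at least $\kappa>0$, and let $g$ be a positive function on its columns. There is a number $c>0$ such that, for every row $x$ and every convex $h:(0,\infty)\to[0,\infty)$,*

$$\sum_yK(x,y)\,h(g(y))\ge\kappa\,h(c).$$

*Proof.* Let $c_{xx'}$ be the weighted average of $g$ with weights $w(y)=\min\{K(x,y),K(x',y)\}$. These weights total at least $\kappa$, so $h\ge0$ and Jensen's inequality give

$$\sum_yK(x,y)\,h(g(y))\ge\sum_yw(y)\,h(g(y))\ge\kappa\,h(c_{xx'}).$$

By convexity, the claim for row $x$ then holds for every $c$ in the interval $I_x=[\min_{x'}c_{xx'},\,\max_{x'}c_{xx'}]$. Any two of these intervals meet, because $c_{xx'}=c_{x'x}$. Hence the largest left endpoint lies in all of them. □

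**Example.** *The matrix $M_A$ has mixing rate $1/2$, although each of its columns contains a zero. If $g(1)\le g(2)\le g(3)$, the intervals are $[g(2),g(3)]$, $[g(1),g(3)]$ and $[g(1),g(2)]$. Their common point is the median $g(2)$.*

Let $\gamma_i$ be the smallest mixing rate among the matrices $M_{X_i|u_i}$, and let $\gamma=\min_i\alpha_i\gamma_i/\alpha$. The bound to be proved divides by $\gamma$, so we take $\gamma>0$. Clearly $\gamma\le1$.

**Theorem 3.** *If $\hat v$ is factored and $D(v\|\hat v)<\infty$, then*

$$D(vM\|\hat vM)\le(1-\gamma)\,D(v\|\hat v).$$

*Proof.* We may assume that $v$ and $\hat v$ have the same support: otherwise replace $v$ by $(1-s)v+s\hat v$ and let $s\downarrow0$. Below, $x$ ranges over this support, which is a product set, and $y$ ranges over the support of $\hat vM$. Define the positive ratios

$$f(x)=\frac{v(x)}{\hat v(x)},\qquad g(y)=\frac{(vM)(y)}{(\hat vM)(y)},\qquad r_i(x)=\frac{v(x_i\mid x_1,\dots,x_{i-1})}{\hat v_i(x_i)}.$$

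Fixing $x_{-i}$ fixes the parents of $X_i$, so the rows of $M_i$ with a given $x_{-i}$ form a matrix with mixing rate at least $\gamma_i$. Let $c_i(x_{-i})$ be the number that Lemma 2 gives for this matrix and $g$. Then

$$\begin{aligned}
D(v\|\hat v)-D(vM\|\hat vM)
&=\sum_{x,y}\hat v(x)\,M(x,y)\,\phi\big(f(x),g(y)\big)\\
&\ge\gamma\sum_{i,x}\hat v(x)\,\phi\big(f(x),c_i(x_{-i})\big)\\
&\ge\gamma\sum_{i,x}\Big[v(x)\ln r_i(x)+c_i(x_{-i})\,\hat v(x)\big(1-r_i(x)\big)\Big]\\
&=\gamma\,D(v\|\hat v).
\end{aligned}$$

For the first line, expand $\phi(f,g)=f\ln f-f\ln g-f+g$. The four terms contribute $D(v\|\hat v)$, $-D(vM\|\hat vM)$, $-1$ and $1$. The second line is Equation 4 and Lemma 2 with $h=\phi(f(x),\cdot)$. The third is Equation 5 with $r=r_i(x)$.

For the last line, the logarithmic terms sum to $D(v\|\hat v)$ because $\prod_ir_i=f$. The other terms cancel for each fixed $i$ and $x_{-i}$, because $\hat v$ is factored and $\sum_{x_i}\hat v_i(x_i)(1-r_i(x))=1-1=0$. □

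### 4.2 Bound for the Truncated Series

**Theorem 4.** *Let $p$ be any distribution and $\hat p$ any factored distribution. For $t\ge0$ and $l\ge0$, let $p'=pe^{Qt}$, let $\hat p'$ and $R_l$ be given by Equation 2, and let $\epsilon$ be as in Equation 3. Put $\delta=\max_x(-\ln\hat p'(x))$. Then*

$$D(p'\|\hat p')\le e^{-\gamma\alpha t}D(p\|\hat p)+\frac\epsilon\gamma\big(1-e^{-\gamma\alpha t}\big)+R_l\,\delta.$$

*Proof.* Let $d_k=D(pM^k\|\hat pM_\perp^k)$. We may assume $d_0<\infty$. Each $\hat pM_\perp^k$ is factored, so Theorem 3 and Equation 3 give $d_{k+1}\le(1-\gamma)d_k+\epsilon$ for $k=0,\dots,l-1$ in turn. Hence, for $k\le l$,

$$d_k\le b_k:=(1-\gamma)^kd_0+\frac\epsilon\gamma\big(1-(1-\gamma)^k\big).$$

Equation 2 can be rewritten as $\hat p'=\sum_{k\le l}\beta_k\,\hat pM_\perp^k+\sum_{k>l}\beta_k\,\hat p'$, a mixture with the same weights as Equation 1. Therefore

$$\begin{aligned}
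D(p'\|\hat p')&\le\sum_{k\le l}\beta_kd_k+\sum_{k>l}\beta_k\,D(pM^k\|\hat p')\\
&\le\sum_{k=0}^\infty\beta_kb_k+R_l\,\delta.
\end{aligned}$$

The first inequality is joint convexity. The second holds because every $b_k$ is nonnegative and $D(v\|\hat p')\le-\sum_xv(x)\ln\hat p'(x)\le\delta$ for every distribution $v$. Substituting $\sum_k\beta_k(1-\gamma)^k=e^{-\gamma\alpha t}$ finishes the proof. □

Theorem 4 of Celikkaya et al. (2011) is this inequality with the larger last term $R_l(\delta+\epsilon/\gamma)$, so it follows at once.

**Example.** *All three local matrices have mixing rate $1/2$. Thus $\gamma=1/4$, $\gamma\alpha=1$, and*

$$D(p'\|\hat p')\le e^{-t}D(p\|\hat p)+4\epsilon(1-e^{-t})+R_l\,\delta.$$

## 5 Comparison of Proofs

The simplification lies in Theorem 3, whose statement is due to Celikkaya et al. Their proof separates the $M_i$ by convexity and splits each divergence by the chain rule. It applies the contraction theorem to the conditional divergences and uses the chain rule again. It ends with the tensorization inequality, a form of Han's inequality. The contraction theorem is cited, and the proof of tensorization is omitted.

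A complete version of that argument must therefore add a proof of tensorization and a proof of the contraction theorem. We know of four routes to the latter.

- Boyen and Koller (1998) decompose the matrix in a way that depends on the two distributions. They factor the transition through an extra state and apply the data-processing inequality.
- Raginsky (2016, Theorem 3.1) combines a contraction lemma for signed measures, due to Cohen et al. (1993), with an integral representation of the divergence.
- Ordentlich and Polyanskiy (2020) reduce to matrices with two rows by an extreme-point argument. The extra-state argument then applies to the mass shared by those rows.
- Caputo et al. (2024) take a stationary reference distribution and study maximizers of the contraction ratio. They use a separate spectral argument for the degenerate case.

The proof above needs none of these constructions, and it uses no conditional divergence or data-processing inequality. Lemma 2 involves only averages and intervals, and it produces a number $c_i$ that does not depend on $x_i$. That is exactly what the final cancellation requires, so one calculation does the work of both imported results.

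We have not seen Lemma 2, or this use of it, elsewhere. The closest idea is the reduction to pairs of rows by Ordentlich and Polyanskiy. The other ingredients are known. The fact about intervals is Helly's theorem in dimension one. The first line of the calculation is the law of total entropy (Raginsky, 2016, Equation 2.5), written with the Bregman divergence $\phi$. The ratios $r_i$ are the test functions from the standard duality proof of tensorization (Boucheron et al., 2013, Chapter 4). Section 4.2 follows the recursion and Poisson average of Celikkaya et al., with their two convexity steps merged into one.

## 6 Conclusion

The error bound for factored uniformization follows from Jensen's inequality, the scalar formula in Equation 5, and the fact that finitely many pairwise intersecting intervals share a point. The argument covers arbitrary parent graphs, arbitrary finite sets of values, and distributions with zero entries. It gives the original contraction rate with a slightly smaller truncation term.
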